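\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Analysis of the Online Primal-Dual Algorithm\\
for Stochastic Resource Allocation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits online resource allocation under chance constraints and
conditional expectation constraints. For Gaussian consumption these constraints
become second-order cone constraints. The main theorem of Chen et al.\ (2022)
states that, on $n$ i.i.d.\ requests, the online primal-dual algorithm has
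expected optimality gap and constraint violation $O(\sqrt n)$. We give a
self-contained proof of about one page. It bounds a single quantity, the gap
plus a multiple of the violation, by one telescoping sum, and it treats the
cone constraints by rescaling. It uses no strong duality, no optimal multiplier
and no stability bound on the prices generated by the algorithm. The same
argument controls the absolute value of the gap and covers unbounded data with
finite second moments.
\end{abstract}

\section{Introduction}

\subsection{Background}
In the online resource allocation problem (RAP), $n$ requests compete for $m$
resources. Each request must be rejected or served in one of $k$ ways before
the next one is seen. Chen, Deng, Chen, Zhou, Chen and Hu \cite{chen22} studied
a version in which consumption is known only through a Gaussian forecast. The
risk constraints of that model are second-order cone (SOC) constraints, which
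couple all the decisions. Their method linearizes these constraints and runs
the online primal-dual (OPD) algorithm of Li, Sun and Ye \cite{lsy}.

Their main result \cite[Theorem 3]{chen22} has three parts. The expected gap to
the continuous SOC optimum is at most $O(\sqrt n)$, it is at least
$-O(\sqrt n)$, and the expected violation of the SOC constraints is
$O(\sqrt n)$. The regret bound against the integer optimum
\cite[Theorem 4]{chen22} follows. We obtain all of these from one inequality.

\subsection{Related Works}
The only earlier proof of this result that we know is the one in \cite{chen22},
to which the conference version \cite{chen23} refers. It starts from the
guarantee of \cite{lsy} for linear programs (LPs), whose violation bound rests
on showing that all price iterates stay bounded. It then uses strong duality
for the LP and for the SOC program, a bound on the optimal LP multipliers from
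\cite{liye}, and a bound on the optimal SOC multipliers. The three parts are
derived separately. Later analyses of the same price update
\cite{gao21,gao25} improve the dependence on $m$, or the rate under further
assumptions, for linear constraints.

The tools used below are known. The telescoping inequality is Zinkevich's
\cite{zinkevich}. The comparison with the offline LP through weak duality and
independence is that of \cite{lsy} and of Balseiro, Lu and Mirrokni \cite{blm}.
Choosing the comparison price in hindsight, according to the resources
consumed, is taken from Agrawal and Devanur \cite{ad} and from \cite{blm}.
These two analyses are the closest to our Lemma~\ref{lem:regret}, although
their algorithms differ from OPD: the first keeps its prices in a prescribed
bounded set, and the second enforces hard budgets with nonnegative consumption.
Our constant $\lambda$ plays the role of the trade-off parameter $Z$ in
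\cite{ad}.

In convex optimization it is standard that a penalized gap controls both the
gap and the violation, once the penalty dominates an optimal multiplier
\cite[Chapter 3]{beck}. Neely \cite{neely} likewise uses a Lagrange multiplier
to simplify the analysis of the drift-plus-penalty method, under second moment
assumptions. We replace the multiplier by rescaling, a special case of the
classical device of moving toward a strictly feasible point (see
\cite{bertsekas}).

\subsection{Main Contributions}
What is new here is a way of combining these tools that makes most of the
earlier proof unnecessary.
\begin{enumerate}
\item[(1)] We prove Theorems 3 and 4 of \cite{chen22}, for the same algorithm
and under the same assumption, without invoking any result from the works above.
\item[(2)] We use the fact that the SOC constraints and their linearization are
both positively homogeneous. A three-line lemma based on this fact, applied
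twice, replaces both strong duality arguments and both multiplier bounds. It
also lets us read the violation off the regret inequality, so the prices need
no separate analysis.
\item[(3)] The shorter proof gives more. It bounds the expected absolute gap,
extends to unbounded data, and avoids an inequality in
\cite[Lemma 1(a)]{chen22} that can fail (Remark~\ref{rem:example}).
\end{enumerate}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} presents the
algorithm and the results, and Section~\ref{sec:conclusion} concludes.
Appendices \ref{app:prop}--\ref{app:thm} contain the entire proof of the main
theorem, and Appendix~\ref{app:cor} treats unbounded data.

\section{Model Description}\label{sec:model}
We recall the model of \cite{chen22}. Throughout, $\|\cdot\|$ is the Euclidean
norm. Vector inequalities and the positive part $(\cdot)^+$ are understood
coordinatewise.

\subsection{Stochastic Programming Problem}
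Request $t$ reveals $\xi_t=(c_t,(\bar a_{tj},K_{tj})_{j=1}^m)$. The vector
$c_t\in\mathbb R^k$ lists the revenues of the $k$ options. Their consumption of
resource $j$ has mean $\bar a_{tj}\in\mathbb R^k$ and covariance matrix
$K_{tj}\succeq0$. Let $S=\{z\in\mathbb R^k: z\ge0,\ \mathbf 1^\top z\le1\}$ be
the simplex with vertices $0,e_1,\dots,e_k$. For $y=(y_1,\dots,y_n)\in S^n$,
define
\[
r(y)=\sum_{t=1}^n c_t^\top y_t,\qquad
g_j(y)=\sum_{t=1}^n\bar a_{tj}^\top y_t
 +\psi_j\sqrt{\sum_{t=1}^n y_t^\top K_{tj}y_t},\quad j=1,\dots,m.
\]
In \cite{chen22} the risk constraints on resource $j$ are written as
$g_j(y)\le b_j$, where $b_j$ is the capacity and the constant $\psi_j$ is
determined by the prescribed risk levels. We allow any fixed
$\psi\in\mathbb R^m$. The offline benchmark is
\begin{equation}\label{eq:socp}
\hat R_n^{SOCP}=\max\{r(y): y\in S^n,\ g(y)\le b\}.
\end{equation}
Requiring each $y_t$ to be a vertex of $S$ gives the integer optimum
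$\hat R_n^{ISOCP}\le\hat R_n^{SOCP}$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[]
\item[(a)] The requests $\xi_1,\dots,\xi_n$ are i.i.d.
\item[(b)] Their entries are bounded in absolute value, uniformly in $n$.
\item[(c)] $b=nd$, where $0<\underline d\le d_j\le\bar d$ for constants
$\underline d$ and $\bar d$.
\end{enumerate}
\end{assumption}

Revenues and mean consumptions may have either sign, and the entries within one
request may be dependent.

\subsection{Relaxed Linear Problem}
Let $\gamma_{tj}\in\mathbb R^k$ have entries $\sqrt{(K_{tj})_{ll}}$, and let
$\tilde A_t$ be the $m\times k$ matrix whose $j$-th row is
$(\bar a_{tj}+\psi_j\gamma_{tj}/\sqrt n)^\top$. The linearized problem is
\begin{equation}\label{eq:lp}
\hat R_n^{LP}=\max\{r(y): y\in S^n,\ \ell(y)\le b\},
\qquad \ell(y)=\sum_{t=1}^n\tilde A_ty_t .
\end{equation}
The feasible sets of \eqref{eq:socp} and \eqref{eq:lp} are compact and contain
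$0$, so both maxima are attained. To treat the two problems together, write
\[
R_g=\hat R_n^{SOCP},\qquad R_\ell=\hat R_n^{LP},\qquad
V_h(y)=\|(h(y)-b)^+\|\quad\text{for }h\in\{g,\ell\}.
\]

For $z\in S$, the $j$-th coordinate of $\tilde A_tz-d$ is at most
$\|\bar a_{tj}\|_\infty+|\psi_j|\,\|\gamma_{tj}\|_\infty+\bar d$ in absolute
value. Assumption~\ref{ass} therefore provides constants $\bar c,\bar K,G\ge0$,
independent of $n$, such that for all $j$ and all $y\in S^n$,
\begin{equation}\label{eq:bounds}
\sum_{t=1}^n\|c_t\|_\infty\le n\bar c,\qquad
\sum_{t=1}^n\|\gamma_{tj}\|_\infty^2\le n\bar K,\qquad
\sum_{t=1}^n\|\tilde A_ty_t-d\|^2\le nG^2 .
\end{equation}
Set $\lambda=\bar c/\underline d$ and $\sigma=\|\psi\|\sqrt{\bar K}$. The only
fact we need about the accuracy of the linearization is the following.

\begin{prop}\label{prop}
For every $y\in S^n$, $\ |V_g(y)-V_\ell(y)|\le\sigma\sqrt n$.
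\end{prop}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\section{Solution Algorithm}\label{sec:alg}

\subsection{OPD Algorithm}
Algorithm~\ref{alg} restates Algorithm 1 of \cite{chen22}. That paper rejects
the request if rejection is among the maximizers, and otherwise breaks ties at
random. Our proof applies to any tie-breaking rule that does not look at future
requests.

\begin{algorithm}[ht]
\caption{OPD algorithm \cite{lsy,chen22}}\label{alg}
\KwIn{$d=b/n$}
\KwOut{$x=(x_1,\dots,x_n)$}
Set $p_1=0\in\mathbb R^m$\;
\For{$t=1,\dots,n$}{
Observe $\xi_t$ and choose $x_t\in\{0,e_1,\dots,e_k\}$ maximizing
$(c_t-\tilde A_t^\top p_t)^\top x_t$\;
Set $u_t=\tilde A_tx_t-d$ and $p_{t+1}=(p_t+u_t/\sqrt n)^+$\;
}
\end{algorithm}

\subsection{Bounded Setting}
Assumption~\ref{ass} is in force in this subsection. The first lemma says that
one unit of violation buys at most $\lambda$ units of revenue, because an
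infeasible allocation can be scaled down until it is feasible.

\begin{lemma}\label{lem:scale}
For $h\in\{g,\ell\}$ and every $y\in S^n$, $\ r(y)\le R_h+\lambda V_h(y)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scale}.
\end{proof}

The second lemma says that the algorithm has small regret even if it is fined
$\mu$ per unit of violation. The algorithm does not depend on $\mu$.

\begin{lemma}\label{lem:regret}
For every $\mu\ge0$, the output $x$ of Algorithm~\ref{alg} satisfies
\[
\E\big[R_\ell-r(x)+\mu V_\ell(x)\big]\le\tfrac12(G^2+\mu^2)\sqrt n .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

When the fine exceeds what violation can earn, both the gap and the violation
must be small. Taking $\mu=2\lambda+1$ gives the main theorem.

\begin{thm}\label{thm}
Under Assumption~\ref{ass}, for every $n\ge1$ the output $x$ of
Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
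\E\,\Big|\hat R_n^{SOCP}-\sum_{t=1}^nc_t^\top x_t\Big|
+\E\,\big\|(g(x)-b)^+\big\|\le C\sqrt n ,
\end{equation}
where $C=\frac12\big(G^2+(2\lambda+1)^2\big)+(3\lambda+1)\sigma$. In particular,
\begin{gather}
-C\sqrt n\le\E\big[\hat R_n^{SOCP}-r(x)\big]\le C\sqrt n,\qquad
\E\,\|(g(x)-b)^+\|\le C\sqrt n,\label{eq:thm3}\\
\E\big[\hat R_n^{ISOCP}-r(x)\big]\le C\sqrt n.\label{eq:thm4}
\end{gather}
\end{thm}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

The bounds \eqref{eq:thm3} and \eqref{eq:thm4} are Theorems 3 and 4 of
\cite{chen22}. For fixed $\underline d$, $\bar d$ and fixed bounds on the
entries of $\xi_t$ and $\psi$, we have $\lambda=O(1)$ and
$G,\sigma=O(\sqrt m)$. Thus $C=O(m)$ uniformly in $k$, which matches the
dependence on $m$ obtained in \cite{lsy} for linear constraints.

\begin{remark}\label{rem:example}
The upper bound on the gap in \cite[Theorem 3]{chen22} is derived from the
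inequality $\hat R_n^{SOCP}\le\hat R_n^{LP}$ of \cite[Lemma 1(a)]{chen22}. That
inequality can fail, because $g\ge\ell$ need not hold at fractional points.
Take $m=1$, $k=2$, $d=\psi=1$, $c_t=\bar a_{t1}=(1,1)^\top$ and $K_{t1}=I$. Then
$\hat R_n^{LP}=n/(1+1/\sqrt n)$. With $s=1/(1+1/\sqrt{2n})$, the allocation
$y_t=(s/2,s/2)^\top$ has $g(y)=n$ and $r(y)=ns>\hat R_n^{LP}$. Our proof uses
$\hat R_n^{SOCP}\le\hat R_n^{LP}+\lambda\sigma\sqrt n$ instead, so Theorems 3
and 4 of \cite{chen22} stand as stated.
\end{remark}

\subsection{Unbounded Setting}
The experiments in \cite{chen22} include chi-square data, which violate
Assumption~\ref{ass}(b). Our proof uses only the averaged bounds
\eqref{eq:bounds}, so it covers Algorithm~\ref{alg} on such data too.

\begin{cor}\label{cor}
Replace Assumption~\ref{ass}(b) by the condition that $\E\|c_1\|^2$,
$\E\|\bar a_{1j}\|^2$ and $\E\|\gamma_{1j}\|^2$ are bounded uniformly in $n$,
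for all $j$. Then \eqref{eq:main}--\eqref{eq:thm4} hold for some constant $C$
independent of $n$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The $O(\sqrt n)$ guarantee for the OPD algorithm on the stochastic RAP follows
from one regret inequality and one rescaling lemma. The argument uses two
properties of the SOC constraints: they are positively homogeneous, and they
lie within $O(\sqrt n)$ of the linear constraints seen by the algorithm. Like
the theorems of \cite{chen22}, our results concern the unmodified algorithm,
not the heuristic variants also proposed there.

\appendix

\section{Proof of Proposition \ref{prop}}\label{app:prop}
No entry of a positive semidefinite matrix exceeds its largest diagonal entry.
So $y_t\in S$ gives $0\le y_t^\top K_{tj}y_t\le\|\gamma_{tj}\|_\infty^2$, and
also $0\le\gamma_{tj}^\top y_t\le\|\gamma_{tj}\|_\infty$. By \eqref{eq:bounds}
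and Cauchy--Schwarz, both $(\sum_ty_t^\top K_{tj}y_t)^{1/2}$ and
$n^{-1/2}\sum_t\gamma_{tj}^\top y_t$ lie in $[0,\sqrt{n\bar K}]$. Hence
$|g_j(y)-\ell_j(y)|\le|\psi_j|\sqrt{n\bar K}$, and
$|V_g(y)-V_\ell(y)|\le\|g(y)-\ell(y)\|\le\sigma\sqrt n$. \qed

\section{Proof of Lemma \ref{lem:scale}}\label{app:scale}
Put $\varepsilon=V_h(y)/(n\underline d)$. Then
$h_j(y)\le b_j+V_h(y)\le(1+\varepsilon)b_j$ for all $j$. Since
$h(\theta y)=\theta h(y)$ for $\theta\ge0$, the point
$y/(1+\varepsilon)\in S^n$ is feasible. As $R_h\le n\bar c$, we get
\[
r(y)\le(1+\varepsilon)R_h\le R_h+\varepsilon n\bar c=R_h+\lambda V_h(y).
\tag*{\qedsymbol}
\]

\section{Proof of Lemma \ref{lem:regret}}\label{app:regret}
Let $q\ge0$. Taking the positive part does not increase the distance to $q$, so
\[
\|p_{t+1}-q\|^2\le\|p_t-q\|^2+\frac2{\sqrt n}(p_t-q)^\top u_t+\frac1n\|u_t\|^2 .
\]
Sum over $t$, using $p_1=0$, $\sum_tu_t=\ell(x)-b$ and \eqref{eq:bounds}:
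\[
q^\top(\ell(x)-b)\le\sum_{t=1}^np_t^\top u_t+\tfrac12(G^2+\|q\|^2)\sqrt n .
\]
On each realization this holds for all $q\ge0$. Choose
$q=\mu(\ell(x)-b)^+/V_\ell(x)$, or $q=0$ if $V_\ell(x)=0$, to obtain
\begin{equation}\label{eq:path}
\mu V_\ell(x)\le\sum_{t=1}^np_t^\top u_t+\tfrac12(G^2+\mu^2)\sqrt n .
\end{equation}

Next let $f(p,\xi_t)=p^\top d+\max_{z\in S}(c_t-\tilde A_t^\top p)^\top z$. If
$p\ge0$ and $y$ is optimal for \eqref{eq:lp}, then
\[
R_\ell\le r(y)+p^\top(b-\ell(y))\le\sum_{s=1}^nf(p,\xi_s).
\]
The requests are identically distributed, so $\E R_\ell/n\le\E f(p,\xi_t)$ for
each $t$ and each deterministic $p\ge0$. Since $p_t\ge0$ is independent of
$\xi_t$, integrating over the law of $p_t$ gives
$\E R_\ell/n\le\E f(p_t,\xi_t)$. A linear function on $S$ is maximized at a
vertex, so the choice of $x_t$ gives $f(p_t,\xi_t)=c_t^\top x_t-p_t^\top u_t$.
Summing over $t$,
\begin{equation}\label{eq:mean}
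\E\sum_{t=1}^np_t^\top u_t\le\E\big[r(x)-R_\ell\big].
\end{equation}
Take expectations in \eqref{eq:path} and apply \eqref{eq:mean}. \qed

\section{Proof of Theorem \ref{thm}}\label{app:thm}
Let $\Delta=R_g-r(x)$ and $\mu=2\lambda+1$. We apply Lemma~\ref{lem:scale} twice.
\begin{itemize}
\item Take $h=g$ and $y=x$. Then $-\Delta\le\lambda V_g(x)$, so
$|\Delta|\le\Delta+2\lambda V_g(x)$.
\item Take $h=\ell$ and $y$ optimal for \eqref{eq:socp}. Then
$V_\ell(y)\le\sigma\sqrt n$ by Proposition~\ref{prop}, so
$R_g\le R_\ell+\lambda\sigma\sqrt n$.
\end{itemize}
Together with Proposition~\ref{prop} at $x$, these give
\begin{equation}\label{eq:chain}
|\Delta|+V_g(x)\le\Delta+\mu V_g(x)
\le R_\ell-r(x)+\mu V_\ell(x)+(\lambda+\mu)\sigma\sqrt n .
\end{equation}
Taking expectations and applying Lemma~\ref{lem:regret} proves \eqref{eq:main},
and hence \eqref{eq:thm3}. Finally, \eqref{eq:thm4} follows from
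$\hat R_n^{ISOCP}\le\hat R_n^{SOCP}$. \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}
On each realization, let $\bar c,\bar K,G$ be the smallest nonnegative numbers
satisfying \eqref{eq:bounds}, and define $\lambda,\sigma,\mu,C$ by the same
formulas as before. These are now random variables, and
\[
\E\bar c^{\,2}\le\E\|c_1\|^2,\qquad
\E\bar K\le\sum_{j=1}^m\E\|\gamma_{1j}\|^2,\qquad
\E G^2\le\sum_{j=1}^m
 \E\big(\|\bar a_{1j}\|+|\psi_j|\,\|\gamma_{1j}\|+\bar d\big)^2 .
\]
So $\lambda$, $\sigma$ and $G$ have second moments bounded uniformly in $n$. By
Cauchy--Schwarz, $\E C$ is bounded uniformly in $n$.

Inequalities \eqref{eq:path} and \eqref{eq:chain} were proved realization by
realization, so they remain valid. The proof of \eqref{eq:mean} needs
boundedness only to make its terms integrable. They still are, because the $u_t$
are square integrable and $\|p_t\|\le\sum_{s<t}\|u_s\|$. Combining the three
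inequalities gives \eqref{eq:main}, and hence \eqref{eq:thm3} and
\eqref{eq:thm4}, with the constant $\E C$. \qed

\end{document}
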